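\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Age of Gossip in Random and Bipartite Networks\\ from a Single Rumor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider gossip networks in which a source updates $n$ nodes uniformly and each node splits a fixed transmission rate evenly among its neighbors. We give short proofs of Maranzatto's three theorems on the version age of information in complete bipartite graphs, random $d$-regular graphs with fixed $d\ge3$, and $G(n,p)$. The version age of a node is proportional to the mean time a single rumor takes to reach it. A harmonic sum bounds this time from above, and a linear differential inequality bounds it from below. The same argument sharpens two of the theorems. In $K_{L,R}$ with $1\le|L|\le|R|$, the nodes of $R$ have version age $\Theta(n/|L|+\log n)$. In $G(n,p)$ with $p\ge(1+\epsilon)\log n/n$ for fixed $\epsilon>0$, asymptotically almost surely every node has version age $\Theta(\log n)$. One further estimate shows that the threshold for logarithmic average version age is sharp.
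\end{abstract}

\section{Introduction}\label{sec:intro}
In a gossip network, a source keeps producing new versions of some piece of information, and nodes pass the newest version they have to random neighbors. The version age of information (vAoI) of a node counts the versions by which it trails the source. Yates~\cite{yates} gave a recursion for the vAoI over subsets of nodes, and found that it is logarithmic on the clique and linear on the empty graph. Maranzatto~\cite{mar} studied three families between these extremes: complete bipartite graphs, random regular graphs, and $G(n,p)$, where the average age passes from polynomial to logarithmic.

The proofs in~\cite{mar} unroll Yates' recursion separately for each family, adapting a method of Srivastava and Ulukus~\cite{grid}. They involve four bipartite cases, estimates of sums of products, and the digamma function. The logarithmic lower bounds and the threshold also rest on a monotonicity lemma that fails as stated (Section~\ref{sec:remarks}). Maranzatto and Michelen~\cite{mm} later identified the age with a first passage time, by reversing time and coupling with Dijkstra's algorithm. They reproved the result on regular graphs using path counting, tail bounds for sums of exponentials, and the diameter of random regular graphs. Their general upper bound carries a factor of the maximum degree, so it does not give the logarithmic bounds for the other two families.

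This paper proves all three theorems by following one rumor forward in time. Two short bounds, valid on general graphs, replace the tools listed above. The random graph estimates we need are proved here from the Chernoff and Chebyshev inequalities and the pairing model.

The ingredients have precedents. Lemma~\ref{lem:rumor} is a forward-time version, for expectations only, of the identity in~\cite{mm}, and we prove it by the counting argument behind Little's law~\cite{little}. Summing the waiting times between newly informed nodes is a standard device, used by Janson~\cite{janson} on the clique and by Panagiotou and Speidel~\cite{ps} for rumor spreading on $G(n,p)$. Srivastava, Maranzatto and Ulukus~\cite{smu} used Janson's computation to bound the vAoI of a time-varying network that is a clique part of the time. Our lower bound is the usual linearization of an epidemic. The contribution here is to combine these ideas into one short proof of the results of~\cite{mar}, together with the sharper statements in Section~\ref{sec:summary}.

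\section{System Model and Background}\label{sec:model}
\subsection{Version Age of Information}
Let $G=(\N,E)$ be a graph on $n$ nodes, and let $n_0$ be an additional source node. The source creates versions $1,2,\dots$ at rate $\lambda_e$ and transmits to each node at rate $\lambda/n$. Node $i$ transmits to each of its neighbors at rate $\lambda/\deg(i)$. All of these are independent Poisson processes. Every node starts with version $0$, and it stores and transmits the newest version it has received. If $X_j(t)$ is the number of versions by which $j$ trails the source at time $t$, the \emph{version age} of $j$ and the \emph{average version age} of $G$ are
\[
v(j)=\lim_{t\to\infty}\E X_j(t),\qquad \bar v(G)=\frac1n\sum_{j\in\N}v(j).
\]
The expectation is over the Poisson processes, with the graph held fixed.

Say that $j$ is \emph{reached in $(s,t]$} if some chain of transmissions $n_0\to\dots\to j$ takes place at increasing times in $(s,t]$. Let $\tau_j$ be the first $t$ for which $j$ is reached in $(0,t]$. This is the time at which $j$ hears a rumor known only to the source at time $0$.

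\begin{lemma}\label{lem:rumor}
In any graph, $v(j)=\lambda_e\,\E\tau_j$.
\end{lemma}
\begin{proof}
A version created at time $s\le t$ is newer than the one $j$ holds at time $t$ exactly when $j$ is not reached in $(s,t]$. This has probability $\PP[\tau_j>t-s]$. Now $X_j(t)$ counts such versions, and versions are created at rate $\lambda_e$ independently of the transmissions. Hence
\[
\E X_j(t)=\lambda_e\int_0^t\PP[\tau_j>t-s]\,ds\longrightarrow\lambda_e\,\E\tau_j.\qedhere
\]
\end{proof}

By rescaling time, the rates enter only through a factor $\lambda_e/\lambda$ common to all ages. From now on we take $\lambda=\lambda_e=1$, so that $v(j)=\E\tau_j$. For example, an isolated node has version age $n$.

\subsection{Random Graphs}
In $G(n,p)$ each edge is present independently with probability $p$. For $dn$ even, $G(n,d)$ is a uniformly random $d$-regular graph on $n$ nodes. An event holds asymptotically almost surely (a.a.s.) if its probability tends to $1$ as $n\to\infty$.

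\begin{definition}\label{def:threshold}
We call $p^*(n)$ a \emph{threshold} for a graph property if the probability that $G(n,p)$ has it tends to $0$ whenever $p/p^*\to0$, and to $1$ whenever $p/p^*\to\infty$. The threshold is \emph{sharp} if, for each fixed $\epsilon>0$, these limits hold whenever $p\le(1-\epsilon)p^*$ and $p\ge(1+\epsilon)p^*$ respectively.
\end{definition}

We use the Chernoff bounds in the following form~\cite[Theorem 2.1]{jlr}. If $Y$ is binomial with mean $\mu$ and $\varphi(c)=c\log c-c+1$, then
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\PP[Y\le c\mu]&\le e^{-\varphi(c)\mu}&&\text{for }0<c\le1,\\
\PP[Y\ge c\mu]&\le e^{-\varphi(c)\mu}\le(e/c)^{c\mu}&&\text{for }c\ge1.
\end{aligned}
\end{equation}

\section{Notation and Summary of Results}\label{sec:summary}
We write $\delta$ and $\Delta$ for the minimum and maximum degree, $N(i)$ for the set of neighbors of $i$, and $\partial S$ for the set of edges $ij$ with $i\in S$ and $j\notin S$. Logarithms are natural, and $H_n=\sum_{k=1}^n1/k\le1+\log n$. The complete bipartite graph with parts $L$ and $R$ is $K_{L,R}$. In statements about random graphs, $n$ is taken sufficiently large.

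\begin{theorem}\label{thm:bipartite}
Let $1\le|L|\le|R|$ and $|L|+|R|=n$. Every $j\in R$ in $K_{L,R}$ has
\[
v(j)=\Theta\!\left(\frac n{|L|}+\log n\right),
\]
with absolute constants. In particular, $v(j)$ is $\Theta(n)$ if $|L|=\Theta(1)$, is $\Omega(n/|L|)$ if $|L|=o(n)$, is $\Theta(n^{1-\alpha})$ if $|L|=\Theta(n^\alpha)$ with fixed $\alpha\in(0,1)$, and is $\Theta(\log n)$ if $|L|=\Theta(n)$.
\end{theorem}

\begin{theorem}\label{thm:dreg}
Fix $d\ge3$. Then a.a.s.\ all nodes of $G(n,d)$ have version age $\Theta(\log n)$, with constants depending only on $d$.
\end{theorem}

\begin{theorem}\label{thm:gnp}
Fix $\epsilon>0$ and let $G=G(n,p)$.
\begin{enumerate}
\item If $p\le(1-\epsilon)\frac{\log n}{n}$, then a.a.s.\ $\bar v(G)\ge n^\epsilon/2$.
\item If $p\ge(1+\epsilon)\frac{\log n}{n}$, then a.a.s.\ $\log n-C_\epsilon\le v(j)\le C_\epsilon\log n$ for all $j$, where $C_\epsilon$ depends only on $\epsilon$.
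\item For some constant $\alpha>0$, the function $\frac{\log n}{n}$ is a threshold for the property $\bar v(G)<\alpha\log n$.
\end{enumerate}
\end{theorem}

These statements contain Theorems 1--3 of~\cite{mar}. There, the case $|L|=n^\alpha$ is determined up to logarithmic factors, the logarithmic bound for $G(n,p)$ is stated at $p=(100+\epsilon)\log n/n$, and the threshold is $c^*\log n/n$ for some $c^*\in[1,100]$. The existence of a sharp threshold is left open in~\cite{mar}. We establish it in Appendix A, which is not needed for the three theorems above.

\begin{theorem}\label{thm:sharp}
Let $\lambda=\lambda_e=1$ and fix $\epsilon>0$. If $p\ge(1+\epsilon)\frac{\log n}{n}$, then $\bar v(G(n,p))/\log n\to1$ in probability. For every fixed $\alpha>1$, the function $\frac{\log n}{n}$ is a sharp threshold for the property $\bar v(G)<\alpha\log n$.
\end{theorem}

Informally, $k$ informed nodes transmit at total rate at most $k$, so the rumor grows at most exponentially. It does grow exponentially as long as a constant fraction of these transmissions go to uninformed nodes. In our three families, ages larger than logarithmic come from nodes that are rarely contacted: the isolated nodes of $G(n,p)$, and the large side of an unbalanced $K_{L,R}$.

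\section{General Graphs}\label{sec:general}
Call $j$ \emph{informed} from time $\tau_j$ onward. The informed set is a Markov chain that starts at $\emptyset$ and gains one node at a time. It leaves the state $S$ at rate
\begin{equation}\label{eq:rate}
\rho(S)=\frac{n-|S|}{n}+\sum_{i\in S}\ \sum_{j\in N(i)\setminus S}\frac1{\deg(i)}.
\end{equation}
For $0\le k<n$, let $T_k$ be the length of time during which exactly $k$ nodes are informed. Given that these nodes form the set $S$, the mean of $T_k$ is $1/\rho(S)$.

\begin{lemma}\label{lem:upper}
Suppose that $\Delta\ge1$, $0<a\le1$, and $|\partial S|\ge a\Delta|S|(n-|S|)/n$ for all $S\subseteq\N$. Then $v(j)\le2H_n/a$ for all $j$.
\end{lemma}
\begin{proof}
For $|S|=k$ we have $\rho(S)\ge\frac{n-k}{n}+\frac{|\partial S|}{\Delta}\ge\frac{a(k+1)(n-k)}{n}$. Thus
\begin{equation}\label{eq:stage}
\E T_k\le\frac{n}{a(k+1)(n-k)}\le\frac1a\left(\frac1{k+1}+\frac1{n-k}\right).
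\end{equation}
Since $\tau_j\le T_0+\dots+T_{n-1}$, summing over $k$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\delta\ge1$, then $v(j)\ge\log\frac{n\delta}{\deg(j)}-1$ for all $j$.
\end{lemma}
\begin{proof}
Put $q_i(t)=\PP[\tau_i\le t]$ and $w(t)=\max_i q_i(t)/\deg(i)$. A node can be informed only by the source or by an informed neighbor, so
\[
q_i'(t)\le\frac1n+\sum_{h\in N(i)}\frac{q_h(t)}{\deg(h)}\le\deg(i)\left(\frac1{n\delta}+w(t)\right).
\]
Hence $w(t)\le\int_0^t\left(\frac1{n\delta}+w(s)\right)ds$, and Gr\"onwall's inequality gives $w(t)\le e^t/(n\delta)$. With $t_0=\log\frac{n\delta}{\deg(j)}>0$ we get $q_j(t)\le e^{t-t_0}$, and so
\[
\E\tau_j\ge\int_0^{t_0}\left(1-e^{t-t_0}\right)dt\ge t_0-1.\qedhere
\]
\end{proof}

\section{Bipartite Graphs}\label{sec:bipartite}
\begin{proof}[Proof of Theorem~\ref{thm:bipartite}]
Write $\ell=|L|$ and $r=|R|\ge n/2$. Node $j$ receives transmissions at total rate $1/n+\ell/r\le3\ell/n$, so $v(j)\ge n/(3\ell)$. It has minimum degree, so Lemma~\ref{lem:lower} also gives $v(j)\ge\log n-1$.

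For the upper bound, we wait until half of $L$ is informed. If $S$ has $x<\ell/2$ nodes in $L$ and $y$ nodes in $R$, then $x/r\le x/\ell<1/2$, and~\eqref{eq:rate} gives
\[
\rho(S)\ge x\left(1-\frac yr\right)+y\left(1-\frac x\ell\right)
\ge x\left(1-\frac yr\right)+\frac y2
\ge\max\left\{x,\frac y2\right\}\ge\frac{|S|}3.
\]
As $\rho(\emptyset)=1$, the mean time until at least $\ell/2$ nodes of $L$ are informed is at most $1+3H_n$. From then on these nodes transmit to $j$ at total rate at least $\ell/(2r)\ge\ell/(2n)$. Therefore $v(j)\le1+3H_n+2n/\ell$.
\end{proof}

\section{Random Regular Graphs}\label{sec:regular}
We use a weak form of a theorem of Bollob\'as~\cite{bollobas}. A short proof is included in Appendix B.

\begin{lemma}\label{lem:expander}
For each fixed $d\ge3$ there is $c\in(0,1)$ such that a.a.s.\ $G(n,d)$ satisfies $|\partial S|\ge c|S|$ for all $S$ with $|S|\le n/2$.
\end{lemma}

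\begin{proof}[Proof of Theorem~\ref{thm:dreg}]
Applying Lemma~\ref{lem:expander} to the smaller of $S$ and its complement, a.a.s.\ $|\partial S|\ge c|S|(n-|S|)/n$ for all $S$. Lemma~\ref{lem:upper} with $a=c/d$ and Lemma~\ref{lem:lower} now give $\log n-1\le v(j)\le2dH_n/c$ for all $j$.
\end{proof}

\section{Erd\H{o}s--R\'enyi Random Graphs}\label{sec:gnp}
We need one estimate on $G(n,p)$, of a standard kind (compare~\cite[Section 2]{ps}).

\begin{lemma}\label{lem:cuts}
For each $\epsilon>0$ there is $c\in(0,1)$ such that, if $np\ge(1+\epsilon)\log n$, then a.a.s.\ $G(n,p)$ satisfies $\Delta\le3np$ and $|\partial S|\ge cp|S|(n-|S|)$ for all $S$.
\end{lemma}
\begin{proof}
By~\eqref{eq:chernoff}, a given degree exceeds $3np$ with probability at most $e^{-\varphi(3)np}$. This is $o(1/n)$ because $\varphi(3)>1$.

Since $\varphi(c)\to1$ as $c\to0$, we can choose $c\in(0,1)$ with $(1+\epsilon)\varphi(c)\ge1+\epsilon/2$. It suffices to consider sets of size $1\le k\le n/2$. For such a set $|\partial S|$ is binomial with mean $pk(n-k)$, so by~\eqref{eq:chernoff} it violates the claim with probability at most
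\[
n^{-(1+\epsilon/2)(1-k/n)k}\le n^{-(1-k/n+\epsilon/4)k}.
\]
There are at most $(en/k)^k$ sets of size $k$, and $n^{k/n}\le1+k\le2k$ by convexity of $x\mapsto n^x$ on $[0,1]$. The total failure probability is thus at most $\sum_{k\ge1}(2e\,n^{-\epsilon/4})^k=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gnp}]
For part 1 we count isolated nodes, as in~\cite{mar}. If there are $Z$ of them, then $\bar v(G)\ge Z$, since each has version age $n$. We have
\begin{gather*}
\mu:=\E Z=n(1-p)^{n-1}\ge(1-o(1))n^\epsilon,\\
\E[Z(Z-1)]=n(n-1)(1-p)^{2n-3}\le\mu^2/(1-p).
\end{gather*}
Hence $\operatorname{Var}(Z)/\mu^2\le1/\mu+p/(1-p)\to0$, and Chebyshev's inequality gives $Z\ge n^\epsilon/2$ a.a.s.

For part 2, assume the conclusion of Lemma~\ref{lem:cuts}. Then Lemma~\ref{lem:upper} applies with $a=c/3$. Taking $|S|=1$ shows that $\delta\ge cnp/2\ge c\Delta/6$, which we use in Lemma~\ref{lem:lower}. The two lemmas give
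\[
\log n-\log(6/c)-1\le v(j)\le6H_n/c\qquad\text{for all }j.
\]

For part 3, take $\alpha>C_{1/2}$. If $np/\log n\to0$, then part 1 with $\epsilon=1/2$ shows that the property fails a.a.s. If $np/\log n\to\infty$, then part 2 with $\epsilon=1/2$ shows that it holds a.a.s.
\end{proof}

\section{Remarks}\label{sec:remarks}
Our bounds cover all $p$ on either side of the threshold, so we never compare a graph with its subgraphs. This matters because, contrary to Lemma 5 and Corollary 1 in the arXiv version of~\cite{mar}, added edges can increase the vAoI and a node can have constant age. The center of a star has $v(j)\le2$: the source informs some node in mean time $1$, and a leaf passes the rumor to the center in mean time $1$. In $K_n$ the same node has $v(j)\ge\log n-1$ by Lemma~\ref{lem:lower}.

The average age is not monotone either. Take a balanced binary tree on $n/2$ nodes and attach a pendant node to each of them. All degrees are at most $4$, so following a shortest path from the first informed node gives $v(j)\le1+4\operatorname{diam}(G)=O(\log n)$. Now complete the tree to a clique. Each pendant node receives transmissions at total rate $3/n$, so $\bar v(G)\ge n/6$. These examples affect only the proofs in~\cite{mar}, since its three theorems hold as shown above.

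We have not treated the window $p=(1+o(1))\log n/n$. The expected contribution of isolated nodes to $\bar v$ is of order $\log n$ when $np=\log n-\log\log n+O(1)$. It would be interesting to know whether the transition takes place exactly there.

\section*{Appendix A}
We prove Theorem~\ref{thm:sharp}. Small sets span few edges, so early in the process almost every transmission goes to an uninformed node. This observation is also used in~\cite[Section 4.2]{ps}.

\begin{proof}
Fix $\eta\in(0,1)$, take $c$ from Lemma~\ref{lem:cuts}, and put $\beta=\eta c/4$ and $\gamma=\beta^2/4$. A set of $k\le\gamma n$ nodes spans at most $pk^2/2$ edges in expectation. By~\eqref{eq:chernoff}, it spans at least $\beta npk$ edges with probability at most
\[
\left(\frac{ek}{2\beta n}\right)^{\beta npk}\le\left(\frac kn\right)^{\beta npk/2}\le\left(\frac kn\right)^{2k},
\]
where we used $\sqrt{k/n}\le\beta/2$ and $\beta np\ge4$. The union bound over all such sets is $\sum_{1\le k\le\gamma n}(ek/n)^k$. This is $o(1)$, since each term tends to $0$ and is at most $(e\gamma)^k$, with $e\gamma<1$.

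So a.a.s.\ no such set spans $\beta npk$ edges or more, and the conclusion of Lemma~\ref{lem:cuts} holds. Then $\delta\ge cnp/2$, and for $|S|=k\le\gamma n$,
\[
\rho(S)\ge\sum_{i\in S}\left(1-\frac{|N(i)\cap S|}{\deg(i)}\right)\ge k-\frac{2\beta npk}{\delta}\ge(1-\eta)k.
\]
We use this for $1\le k\le\gamma n$, and~\eqref{eq:stage} with $a=c/3$ for $k>\gamma n$. Since $\sum_j\tau_j=\sum_k(n-k)T_k$,
\[
\bar v(G)=\sum_{k=0}^{n-1}\frac{n-k}{n}\,\E T_k\le1+\frac{H_n}{1-\eta}+\frac3{c\gamma}.
\]
Here $\eta$ is arbitrary, and $\bar v(G)\ge\log n-C_\epsilon$ a.a.s.\ by Theorem~\ref{thm:gnp}. Hence $\bar v(G)/\log n\to1$ in probability. Together with part 1 of Theorem~\ref{thm:gnp}, this gives the sharp threshold for every $\alpha>1$.
\end{proof}

\section*{Appendix B}
We prove Lemma~\ref{lem:expander} by a crude version of the first moment argument in~\cite{bollobas}. In the \emph{pairing model}, each node has $d$ half-edges and the $dn$ half-edges are matched uniformly at random. For fixed $d$, the resulting multigraph is simple with probability bounded away from $0$, and conditioned on being simple it is distributed as $G(n,d)$~\cite[Chapter 9]{jlr}. It therefore suffices to prove the lemma in this model.

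\begin{proof}
A given set of $m$ half-edges is matched within itself with probability $0$ if $m$ is odd, and $\binom{dn/2}{m/2}/\binom{dn}{m}$ if $m$ is even. This is at most $\binom{dn}{m}^{-1/2}$, because $\binom{dn/2}{m/2}^2\le\binom{dn}{m}$.

Choose $c\in(0,1/2)$ with $(ed/c)^c\le2^{1/8}$. Suppose that $|S|=k\le n/2$ and $|\partial S|=t\le ck$. Then all but $t$ of the $dk$ half-edges of $S$ are matched among themselves. Splitting $dn$ objects into $d$ groups of size $n$, and using $d\ge3$ and $k/2\le k-t\le k$, we get
\[
\binom{dn}{dk-t}\ge\binom nk^{d-1}\binom n{k-t}\ge\binom nk^2\left(\frac nk\right)^{k/2}.
\]
There are $\binom nk$ choices of $S$, and $\sum_{t\le ck}\binom{dk}{t}\le(ed/c)^{ck}\le2^{k/8}$ choices of the half-edges that leave it. So the probability that some nonempty $S$ of this kind exists is at most
\[
\sum_{1\le k\le n/2}2^{k/8}\left(\frac kn\right)^{k/4}.
\]
Each term tends to $0$ as $n\to\infty$ and is at most $2^{-k/8}$, so the sum is $o(1)$.
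\end{proof}

\end{document}
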